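# Model Consistency of Validated Early Stopping for Low-Complexity Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early-stopped dual gradient descent recovers the model of the ground truth, such as its support or rank, if the stopping time is calibrated to the noise level. In practice, the stopping time is chosen to minimize a validation error. We ask whether this choice also recovers the model, and answer the question in the small-noise limit, for finite convex partly smooth regularizers and arbitrary forward operators. When validation is performed at geometrically spaced checkpoints, we bound the failure probability from both sides by one geometric quantity, with constants that do not depend on the dimension. In particular, it is exponentially small in the Dvoretzky dimension of the set of dual certificates. Validation therefore recovers supports, group supports and ranks in high dimension. For total variation, its failure probability stays away from zero at every resolution. We also give sparse and low-rank problems on which validation succeeds for early stopping and fails for variational regularization, both with probability tending to one.

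**Key words.** linear inverse problems, iterative regularization, validation, partial smoothness, model consistency.

## 1 Introduction

In a linear inverse problem, an unknown $w^\dagger\in\mathbb R^p$ is observed through a matrix $X\in\mathbb R^{n\times p}$. With $y^\dagger=Xw^\dagger$, the data are
$$y_\delta=y^\dagger+\delta\xi ,$$
where $\xi$ is a standard Gaussian vector and the noise level $\delta$ is usually unknown.

### 1.1 Regularization

Prior knowledge is encoded by a convex function $R$, for instance the $\ell_1$-norm, the $\ell_{1,2}$-norm, the nuclear norm or total variation (TV). Let $R_\alpha=R+\frac\alpha2\|\cdot\|^2$ with $\alpha>0$. Variational regularization solves
$$\min_w\ R_\alpha(w)+\tfrac1{2\lambda}\|Xw-y_\delta\|^2 \tag{1.1}$$
on a grid of values of $\lambda$. Iterative regularization runs one algorithm and stops it early. We consider dual gradient descent (DGD) [3],
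$$w^{(k)}_\delta=\nabla R_\alpha^*(X^\top v^{(k)}_\delta),\qquad v^{(k+1)}_\delta=v^{(k)}_\delta+\gamma\,(y_\delta-Xw^{(k)}_\delta),\qquad v^{(0)}_\delta=0, \tag{1.2}$$
with $0<\gamma\le\alpha/\|X\|^2$. The sign of $v$ is opposite to that in [1].

### 1.2 Model consistency

The vectors that share the structure of $w^\dagger$ form a manifold $\mathcal M$, and an estimate is *model consistent* if it lies on $\mathcal M$. Under a nondegeneracy condition and for small $\delta$, this holds for (1.1) with a suitable $\lambda$ [2]. Gao, Molinari, Villa and Liang [1] prove it for DGD stopped after about $c/\delta$ iterations.

That rule depends on $\delta$ and on the unknown geometry at $w^\dagger$. In applications one keeps the iterate with the least validation error [4], and an experiment in [1, Section 6.1] keeps the iterate closest to $w^\dagger$. Neither criterion refers to the model, yet the latter experiment finds the correct support at small noise. This suggests the following question.

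> *If the stopping time is tuned only for accuracy, is the selected iterate model consistent?*

### 1.3 Related work

**Iterative regularization.** For the $\ell_1$-norm, Osher et al. [5] show that Bregman dynamics pass through a sign-consistent point, which is unbiased for the inverse scale space flow. Their stopping times are calibrated with the noise level. Support recovery under ideal stopping is obtained for a related path in [6]. Data-driven stopping is known to give nearly optimal risk in various settings, see for instance [7], but this does not determine the model.

**Validation and model selection.** In fixed dimension, cross-validation among least-squares fits is consistent only when almost all data are used for validation [8]. The high-dimensional result of [9] keeps this requirement, while [10] relaxes it for comparisons involving nonparametric procedures. The Lasso tuned for prediction is in general not model consistent [11].

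Two earlier ideas are close to ours. Meinshausen [12] conjectured that relaxing the bias of the Lasso makes cross-validation consistent. Zou, Wang and Li [13] select the number of change points by sample splitting, using the fact that a spurious change point overfits by a diverging amount. We identify this amount for a general convex regularizer. Here the competing models may form a continuum, and the iterates are not refitted. We know of no earlier model consistency result for validated DGD.

### 1.4 Contribution of this work

As in [1], we fix the problem and let $\delta\to0$. Statements about growing dimension concern the resulting limit probabilities.

- For validation against a second noisy observation, the failure probability lies between $\Pi$ and $C\,\Pi^{1-\epsilon}$. Here $\Pi$ involves only the first checkpoint after the iterates leave $\mathcal M$, and $C$ depends only on $\epsilon$ and the spacing of the checkpoints; see Theorem 4.1.
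- $\Pi$ is exponentially small in the Dvoretzky dimension of the set of dual certificates; see Corollary 4.2. This dimension is of order $\log p$ for sparsity and of order $d$ for $d\times d$ low-rank matrices. For TV, validation is not consistent; see Proposition 4.4.
- With the same data and the same grid ratio, validation can succeed for DGD and fail for (1.1); see Proposition 4.5.
- The positive result extends to held-out Gaussian measurements and to the checkpoint closest to $w^\dagger$; see Theorem 5.1.

The main tool is a dimension-free maximal inequality along projected flows, Lemma 3.4.

**Paper organization.** Section 2 collects background material. Section 3 describes DGD at small noise. Section 4 contains the main theorem and its consequences, and Section 5 treats hold-out validation.

## 2 Mathematical background

### 2.1 Notation and definitions

For a closed convex set $S$, we write $P_S$ for the projection, $\mathcal N_S$ for the normal cone and $\operatorname{ri}S$ for the relative interior. The letters $c,C$ denote positive absolute constants.

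Let $f$ be convex with $1/h$-Lipschitz gradient, and let $x_{k+1}=x_k-h\nabla f(x_k)$. The map $\mathrm{Id}-h\nabla f$ is firmly nonexpansive, so $\|\nabla f(x_k)\|$ is nonincreasing. Moreover, for every $x$,
$$f(x_k)-f(x_{k+1})\ge h\|\nabla f(x_{k+1})\|^2,\qquad f(x_k)\le f(x)+\frac{\|x_0-x\|^2}{2hk}. \tag{2.1}$$
The second bound is standard [14]. For the first, apply
$$f(x)\ge f(x')+\langle\nabla f(x'),x-x'\rangle+\tfrac h2\|\nabla f(x)-\nabla f(x')\|^2$$
to $x=x_k$ and $x'=x_{k+1}$. This gives a decrease of at least $\frac h2(\|\nabla f(x_k)\|^2+\|\nabla f(x_{k+1})\|^2)$.

Let $G$ be a standard Gaussian vector, and let $Q(x)$ be the standard normal upper tail. We use the following facts [15].

- **Concentration.** If $F$ is $1$-Lipschitz, then $\mathbb Ee^{t(F(G)-\mathbb EF(G))}\le e^{t^2/2}$. Each tail at distance $x$ from the mean is thus at most $e^{-x^2/2}$.
- **Dudley's bound.** If $A$ contains $0$ and lies in the centered ball of radius $b$, then $\mathbb E\sup_{a\in A}\langle a,G\rangle\le C\int_0^b\sqrt{\log n_A(t)}\,dt$. Here $n_A(t)$ is the covering number at scale $t$.

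### 2.2 Partial smoothness

Let $R:\mathbb R^p\to\mathbb R$ be convex, and let $T$ be the orthogonal complement of the subspace parallel to $\partial R(w^\dagger)$.

**Definition 2.1** ([16]). $R$ is partly smooth at $w^\dagger$ relative to $\mathcal M$ if:

- near $w^\dagger$, the set $\mathcal M$ is a $C^2$-manifold on which $R$ is $C^2$;
- the tangent space of $\mathcal M$ at $w^\dagger$ is $T$;
- $\partial R$ is continuous at $w^\dagger$ along $\mathcal M$.

The four regularizers of Section 1.1 are partly smooth, and the property passes to $R_\alpha$. We take $\mathcal M$ to be a Borel set.

**Lemma 2.2** ([17, Theorem 5.3]). *Let $R$ be partly smooth at $w^\dagger$ relative to $\mathcal M$, and let $\bar z\in\operatorname{ri}\partial R_\alpha(w^\dagger)$. Then $\nabla R_\alpha^*(z)\in\mathcal M$ for all $z$ near $\bar z$.*

## 3 Iterative regularization at small noise

From now on we make the two structural assumptions of [1].

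- **(A1)** $R:\mathbb R^p\to\mathbb R$ is convex and partly smooth at $w^\dagger$ relative to $\mathcal M$.
- **(A2)** The noiseless iterates $v_0^{(k)}$ converge to a point $v^\dagger$ with $X^\top v^\dagger\in\operatorname{ri}\partial R_\alpha(w^\dagger)$.

Noise orthogonal to the range of $X$ does not affect $w_\delta^{(k)}$, so we may take $X$ onto. We exclude the trivial case $XT=\mathbb R^n$.

**Dual certificates.** Put $w(v)=\nabla R_\alpha^*(X^\top v)$ and
$$\psi(v)=R_\alpha^*(X^\top v)-\langle y^\dagger,v\rangle+R_\alpha(w^\dagger),\qquad \nabla\psi(v)=Xw(v)-y^\dagger .$$
The function $\psi$ is convex and nonnegative, and its gradient is $1/\gamma$-Lipschitz. It vanishes exactly on the compact set
$$\mathcal D=\{v: X^\top v\in\partial R_\alpha(w^\dagger)\}.$$
By (A2), $K=\mathcal D-v^\dagger$ is a convex body in the space $E=(XT)^\perp$, with $0$ in its interior. Let $\|\cdot\|_K$ be its gauge, and let $r$ be the radius of the largest centered ball of $E$ contained in $K$. Finally, put $\zeta=P_E\xi$, which is almost surely nonzero.

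**Lemma 3.1.**

*i) If $\nabla\psi(v_\delta)=O(\delta)$ as $\delta\to0$, then $\operatorname{dist}(v_\delta,\mathcal D)\to0$. If also $w(v_\delta)\in\mathcal M$, then $P_E\nabla\psi(v_\delta)=o(\delta)$.*

*ii) For $v$ near $v^\dagger$, we have $\operatorname{dist}(v,\mathcal D)=O(\|\nabla\psi(v)\|)$.*

*Proof.* Strong monotonicity of $\partial R_\alpha$, applied at $X^\top v$ and $X^\top P_{\mathcal D}v$, gives
$$\alpha\|w(v)-w^\dagger\|^2\le\|\nabla\psi(v)\|\operatorname{dist}(v,\mathcal D). \tag{3.1}$$

i) If $\operatorname{dist}(v,\mathcal D)\ge t>0$, convexity and compactness give
$$\|\nabla\psi(v)\|\ge\frac{\psi(v)}{\operatorname{dist}(v,\mathcal D)}\ge\frac1t\min\{\psi(x):\operatorname{dist}(x,\mathcal D)=t\}>0 .$$
This proves the first claim, and (3.1) then gives $\|w(v_\delta)-w^\dagger\|^2=o(\delta)$. If $w(v_\delta)$ lies on the $C^2$-manifold $\mathcal M$, then $w(v_\delta)-w^\dagger$ is within $o(\delta)$ of $T$. It remains to note that $P_EX$ vanishes on $T$.

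ii) Near $v^\dagger$, Lemma 2.2 gives $w(v)\in\mathcal M$. The projection of $X^\top v$ onto the tangent space at $w(v)$ is then the Riemannian gradient of $R_\alpha$ at $w(v)$. Both the projector and this gradient are locally Lipschitz on $\mathcal M$, so
$$\|P_TX^\top(v-v^\dagger)\|=O(\|w(v)-w^\dagger\|).$$
The kernel of $P_TX^\top$ is $E$, and $\mathcal D$ coincides with $v^\dagger+E$ near $v^\dagger$. Hence $\operatorname{dist}(v,\mathcal D)=O(\|w(v)-w^\dagger\|)$, and (3.1) concludes. ∎

### 3.1 The limit dynamics

On the time scale $\tau=\gamma\delta k$, the noise pushes the dual iterate across $\mathcal D$. Consider the projected flow in $E$,
$$\dot u\in\zeta-\mathcal N_K(u),\qquad u(0)=0. \tag{3.2}$$
By [18, Theorem 3.1], it has a unique Lipschitz solution. Its right derivative exists everywhere, is the element of least norm of $\zeta-\mathcal N_K(u)$, and has nonincreasing norm. Thus
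$$\dot u(\tau)=\zeta-e(\tau),\qquad e(\tau)=P_{\mathcal N_K(u(\tau))}\zeta .$$
Since $e(\tau)$ is a projection onto a cone,
$$\Gamma(\tau):=\|e(\tau)\|^2=\langle e(\tau),\zeta\rangle=\|\zeta\|^2-\|\dot u(\tau)\|^2 ,$$
and $\Gamma$ is nondecreasing. The integral $\int_0^\tau\|\dot u\|^2=\langle\zeta,u(\tau)\rangle$ is bounded, so $e(\tau)\to e(\infty):=\zeta$. Before the exit time $\tau_*=1/\|\zeta\|_K$, we have $u(\tau)=\tau\zeta$ and $e(\tau)=0$.

The flow (3.2) is an inverse scale space flow, for which these properties are familiar [19, 20]. The next lemma is a discrete-time version of the classical convergence of penalized flows [21].

**Lemma 3.2.** *Fix $\xi$. Let $\delta\to0$ and $k\to\infty$ with $\gamma\delta k\to\tau\in[0,\infty]$.*

*i) If $\tau<\infty$, then $v^{(k)}_\delta\to v^\dagger+u(\tau)$.*

*ii) If $\tau=\infty$, or if $\tau>0$ is a continuity point of $\Gamma$, then*
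$$(Xw^{(k)}_\delta-y^\dagger)/\delta\ \to\ \xi-\zeta+e(\tau).$$

*Proof.* Write $h=\gamma\delta$, $v_k=v_\delta^{(k)}$ and $f=\psi/\delta-\langle\xi,\cdot\rangle$. Let
$$\rho_k=-\nabla f(v_k)=(y_\delta-Xw_\delta^{(k)})/\delta .$$
Then $v_{k+1}=v_k+h\rho_k$, the bounds (2.1) apply, and $\|\rho_k\|$ is nonincreasing. Nonexpansiveness gives
$$\|v_k-v_0^{(k)}\|\le hk\|\xi\|, \tag{3.3}$$
which proves i) for $\tau=0$. Convexity gives
$$0\le\psi(v_k)/\delta\le\langle\xi-\rho_k,\,v_k-x\rangle\qquad\text{for all }x\in\mathcal D. \tag{3.4}$$

**Convergence of the iterates.** By (2.1) with $x=v^\dagger$,
$$hk\|\rho_{2k}\|^2\le f(v_k)-f(v_{2k})\le\frac{\|v^\dagger\|^2}{2hk}+\|\xi\|\,\|v_{2k}-v^\dagger\| .$$
Hence, for each $t_0>0$, the vectors $\rho_k$ with $hk\ge t_0$ are bounded uniformly in small $\delta$.

Interpolate the points $(hk,v_k)$ linearly. Along a subsequence, the interpolants converge locally uniformly on $(0,\infty)$ to some $V$, and their derivatives converge weakly in $L^2_{\rm loc}$. Since $\nabla\psi(v_k)=\delta(\xi-\rho_k)\to0$, the curve $V$ lies in $\mathcal D$. By (3.3), $V(0+)=v^\dagger$.

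Integrating (3.4) over arbitrary intervals and passing to the limit gives $\xi-\dot V\in\mathcal N_{\mathcal D}(V)$ almost everywhere. As $\mathcal N_{\mathcal D}(v^\dagger+x)=\mathcal N_K(x)\oplus E^\perp$, the curve $V-v^\dagger$ solves (3.2). The distance between two solutions is nonincreasing, so $V=v^\dagger+u$. This proves i).

**Convergence of the residuals.** Let $0<\tau<\infty$. Taking $x=V(\tau)$ in (3.4) shows that $f(v_k)\to-\langle\xi,V(\tau)\rangle$. For $0<t<\tau$, summing the first bound in (2.1) gives
$$(\tau-t)\limsup\|\rho_k\|^2\le\langle\zeta,u(\tau)-u(t)\rangle\le(\tau-t)\|\dot u(t)\|^2 .$$
If $\Gamma$ is continuous at $\tau$, letting $t\uparrow\tau$ yields $\limsup\|\rho_k\|\le\|\dot u(\tau)\|$. By (3.4), every cluster point of $\rho_k$ lies in $\xi-\mathcal N_{\mathcal D}(V(\tau))$, whose unique element of least norm is $\dot u(\tau)$. Hence $\rho_k\to\zeta-e(\tau)$.

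For $\tau=\infty$, the monotonicity of $\|\rho_k\|$ and the limit $\dot u(t)\to0$ give $\rho_k\to0$. ∎

Replacing $\zeta$ by $b\zeta$, with $b>0$, replaces $\Gamma(\tau)$ by $b^2\Gamma(b\tau)$. A monotone function has countably many jumps, and $\|\zeta\|$ has a density given the direction of $\zeta$. So any fixed $\tau>0$ is almost surely a continuity point of $\Gamma$, and almost surely differs from $\tau_*$.

### 3.2 The overfitted noise

In Lemma 3.2, $\xi-\zeta$ is the error of least squares on the true model, and $e(\tau)$ is the additional noise that DGD has fitted. We show that $e$ jumps at $\tau_*$, and that its increments are controlled by those of $\Gamma$.

**Lemma 3.3.** *Let $0<t\le\tau$.*

*i) If $\tau\ge\tau_*$, then $\|e(\tau)\|\ge r\|\zeta\|_K$.*

*ii) $\|e(\tau)\|\le2\operatorname{dist}\big(\zeta,K/(2\tau)\big)$.*

*iii) $\|e(\tau)-e(t)\|^2\le6\,\big(\Gamma(2\tau)-\Gamma(t)\big)$.*

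*Proof.* i) A unit normal $\nu$ to $K$ at $\tau_*\zeta$ satisfies $\langle\nu,\tau_*\zeta\rangle\ge r$. Hence $\|e(\tau_*)\|\ge\langle\nu,\zeta\rangle\ge r\|\zeta\|_K$, and $\Gamma$ is nondecreasing.

ii) Let $x\in K/(2\tau)$ and $b=\|\zeta-x\|$. For $s\le2\tau$ we have $sx\in K$, so $\langle e(s),u(s)-sx\rangle\ge0$. Therefore
$$\tfrac{d}{ds}\tfrac12\|u(s)-sx\|^2\le b\,\|u(s)-sx\|,$$
which gives $\|u(\tau)-\tau x\|\le\tau b$. It follows that
$$0\ge\langle e(\tau),2\tau x-u(\tau)\rangle\ge\tau\|e(\tau)\|^2-2\tau b\,\|e(\tau)\| .$$

iii) For $a\le2\tau$, the vector $e(a)$ is normal to $K$ at $u(a)$, so
$$0\ge\langle e(a),u(2\tau)-u(a)\rangle=\int_a^{2\tau}\big(\Gamma(a)-\langle e(a),e(s)\rangle\big)\,ds .$$
Expanding the square gives
$$\int_a^{2\tau}\|e(s)-e(a)\|^2ds\le\int_a^{2\tau}\big(\Gamma(s)-\Gamma(a)\big)\,ds .$$
Put $b=\Gamma(2\tau)-\Gamma(t)$, and take $a=t$ and $a=\tau$. In $L^2([\tau,2\tau])$, the function $e$ is then within $\sqrt{2\tau b}$ of the constant $e(t)$, and within $\sqrt{\tau b}$ of the constant $e(\tau)$. The claim follows since $(1+\sqrt2)^2\le6$. ∎

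Fix $q>1$ and put $N=\lceil1/\log_2q\rceil$. For $\theta\in[1,q]$, let $\tau_\theta$ be the first point of the grid $\theta q^{\mathbb Z}$ with $\tau_\theta\ge\tau_*$, and define
$$J_\theta=\|e(\tau_\theta)\| .$$

**Lemma 3.4 (Maximal inequality).** *Fix $\zeta$. For $\mu>0$ and $\epsilon\in(0,1)$, the event*
$$F_\theta=\Big\{\,2\langle e(\tau),G\rangle\ge\sqrt\mu\,\Gamma(\tau)\ \text{ for some }\tau\in\theta q^{\mathbb Z}\cup\{\infty\},\ \tau\ge\tau_*\Big\}$$
*has probability at most $(2N)^{C_\epsilon}\,Q(\sqrt\mu J_\theta/2)^{1-\epsilon}$, where $C_\epsilon$ depends only on $\epsilon$.*

*Proof.* **Entropy.** Let $A_S=\{e(\tau):\tau\in\theta q^{\mathbb Z},\ \Gamma(\tau)\le S\}$. Given $t>0$, split $[0,S]$ into at most $1+6S/t^2$ intervals of length at most $t^2/6$. The preimage of each under $\Gamma$ is an interval $I$ of times.

By Lemma 3.3 iii), the grid points $\tau\in I$ with $2\tau\in I$ give vectors $e(\tau)$ at mutual distance at most $t$. Any two of the other grid points in $I$ have ratio less than $2$, so there are at most $N$ of them. Hence
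$$n_{A_S}(t)\le(N+1)(1+6S/t^2).$$
Dudley's bound gives $\mathbb E\sup_{e\in A_S}\langle e,G\rangle\le a\sqrt S$ with $a=C\sqrt{\log(2N)}$. If $\Gamma(\infty)\le S$, then $e(\infty)$ lies in the closure of $A_S$ and does not change the supremum.

**Peeling.** Put $x=\sqrt\mu J_\theta/2$. We may assume $x\ge1$, by enlarging $C_\epsilon$. Define $\beta>1$ by $\beta^{-3}=1-\epsilon$.

If $F_\theta$ occurs at a time with $\beta^iJ_\theta^2\le\Gamma(\tau)<\beta^{i+1}J_\theta^2=:S$, then $\sup_{A_S}\langle e,G\rangle\ge\beta^{(i-1)/2}x\sqrt S$. Use concentration and the inequality $(y-a)_+^2\ge y^2/\beta-a^2/(\beta-1)$, valid for $y\ge0$. This gives
$$\mathbb P(F_\theta)\le e^{a^2/(2(\beta-1))}\sum_{i\ge0}e^{-\beta^{i-2}x^2/2}\le(2N)^{C'_\epsilon}\,e^{-x^2/(2\beta^2)} .$$
Finally, $Q(x)\ge c_\beta e^{-\beta x^2/2}$ for some $c_\beta>0$. ∎

## 4 Model consistency of validated stopping

Suppose that a second observation
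$$y'_\delta=y^\dagger+\delta\xi'/\sqrt\mu$$
is available, where $\xi'$ is an independent standard Gaussian vector. The number $\mu>0$ is the amount of validation data relative to training data. For example, averaging nine acquisitions for training and keeping a tenth gives $\mu=1/9$.

We evaluate $\mathcal L(w)=\delta^{-2}\|Xw-y'_\delta\|^2$ at the checkpoints $k_j=\lceil q^j\rceil$, $j\ge0$. The factor $\delta^{-2}$ does not affect the minimizers, so the rule does not use $\delta$. We say that validation *fails* if
$$\inf\big\{\mathcal L(w_\delta^{(k_j)}):w_\delta^{(k_j)}\notin\mathcal M\big\}=\inf_j\mathcal L(w_\delta^{(k_j)}).$$
Otherwise, in every sufficiently long run, each best checkpoint is model consistent. Define
$$\mathsf P=\limsup_{\delta\to0}\mathbb P(\text{validation fails}),\qquad \Pi=\sup_{\theta\in[1,q]}\mathbb E\,Q\big(\sqrt\mu\,J_\theta/2\big).$$

### 4.1 The failure probability

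**Theorem 4.1 (Model consistency of validated DGD).** *Assume (A1) and (A2).*

*i) For every $\epsilon\in(0,1)$, we have $\mathsf P\le(2N)^{C_\epsilon}\,\Pi^{1-\epsilon}$.*

*ii) If $v_0^{(k)}\ne v^\dagger$ for all $k$, then $\mathsf P\ge\Pi$.*

The hypothesis of ii) holds whenever $\gamma<\alpha/\|X\|^2$ and $v^\dagger\neq0$, because $\mathrm{Id}-\gamma\nabla\psi$ is then injective. Along any sequence of such problems with $q$ fixed, $\mathsf P\to0$ **if and only if** $\mu J_\theta^2\to\infty$ in probability, uniformly in $\theta$.

*Proof.* Put $\ell_0=\|\xi-\zeta-\xi'/\sqrt\mu\|^2$. In the setting of Lemma 3.2 ii),
$$\mathcal L(w_\delta^{(k)})\to\ell_0+\Gamma(\tau)-2\langle e(\tau),\xi'\rangle/\sqrt\mu . \tag{4.1}$$

**i) Upper bound.** Take a sequence $\delta\to0$ that attains $\mathsf P$ and along which the grids $\gamma\delta q^{\mathbb Z}$ converge to some $\theta q^{\mathbb Z}$. Fix $(\xi,\xi')$ outside $F_\theta$, with $G=\xi'$, such that $\Gamma$ is continuous at all grid points. We claim that validation eventually succeeds.

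Suppose not. By (4.1) at a grid point below $\tau_*$, some checkpoints have $\mathcal L\to\ell_0$. So, along a subsequence, there are checkpoints $k$ with
$$w_\delta^{(k)}\notin\mathcal M\qquad\text{and}\qquad\limsup\mathcal L(w_\delta^{(k)})\le\ell_0 .$$
After a further extraction, one of three cases occurs.

- *$k$ is constant.* Since $\mathcal L$ stays bounded, $Xw_0^{(k)}=y^\dagger$. Then $v_0^{(k)}$ is a fixed point and equals $v^\dagger$. By (3.3) and Lemma 2.2, $w_\delta^{(k)}\in\mathcal M$ eventually.
- *$k\to\infty$ and $\gamma\delta k\to\tau<\tau_*$.* Then $X^\top v_\delta^{(k)}\to X^\top(v^\dagger+\tau\zeta)$. This point lies on the segment from $X^\top v^\dagger$ to $X^\top(v^\dagger+\tau_*\zeta)$, short of the endpoint, so it belongs to $\operatorname{ri}\partial R_\alpha(w^\dagger)$. Again $w_\delta^{(k)}\in\mathcal M$ eventually.
- *$\gamma\delta k\to\tau\ge\tau_*$.* Then $\tau\in\theta q^{\mathbb Z}\cup\{\infty\}$, and the limit (4.1) exceeds $\ell_0$ because $F_\theta$ does not occur.

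Each case is a contradiction. Fatou's lemma gives $\mathsf P\le\mathbb P(F_\theta)$, and i) follows from Lemma 3.4 and Jensen's inequality.

**ii) Lower bound.** A checkpoint on $\mathcal M$ could beat $\ell_0$ during the initial transient. We choose noise levels for which the checkpoints miss this possibility.

Fix $\theta$. By hypothesis $\nabla\psi(v_0^{(k_j)})\neq0$, so there is $\delta=\delta_j$ with
$$\gamma\delta\in\theta q^{\mathbb Z},\qquad k_j^2\delta\le\|\nabla\psi(v_0^{(k_j)})\|\le qk_j^2\delta .$$
Fix $(\xi,\xi')$, let $j\to\infty$, and use the notation of the proof of Lemma 3.2. For $k\le k_j$, (3.3) gives
$$\|\rho_k\|\ge\|\rho_{k_j}\|\ge k_j^2-(k_j+1)\|\xi\|\to\infty .$$
So $\mathcal L\to\infty$ uniformly over these checkpoints.

Since $\delta k_{j+1}\to0$, the iterates with $k_j\le k\le k_{j+1}$ tend uniformly to $v^\dagger$. Put $a_k=\operatorname{dist}(v_k,\mathcal D)$. Firm nonexpansiveness gives
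$$\operatorname{dist}(v-\gamma\nabla\psi(v),\mathcal D)^2\le\operatorname{dist}(v,\mathcal D)^2-\gamma^2\|\nabla\psi(v)\|^2 .$$
By Lemma 3.1 ii), there is therefore $\beta<1$ such that $a_{k+1}\le\beta a_k+h\|\xi\|$ in this range, and $a_{k_j}=O(k_j^2\delta)$.

Let $l=\lfloor(k_j+k_{j+1})/2\rfloor$ and $k=k_{j+1}$. Then $a_l$ and $a_k$ are $O(\delta)$, so $\|\rho_l\|=O(1)$ and $\psi(v_l)=O(\delta^2)$. The component of $v_k-v_l$ orthogonal to $E$ has norm at most $a_k+a_l$. By (2.1),
$$h\sum_{i=l+1}^k\|\rho_i\|^2\le\frac{\psi(v_l)}\delta+\langle\xi,v_k-v_l\rangle\le O(\delta)+h\|\zeta\|\sum_{i=l}^{k-1}\|\rho_i\| .$$
Thus $\sum_{i=l+1}^k\|\rho_i\|(\|\rho_i\|-\|\zeta\|)$ is bounded above. As $k-l\to\infty$ and $\|\rho_i\|$ is nonincreasing,
$$\sup_{i\ge k_{j+1}}\|\rho_i\|\le\|\zeta\|+o(1).$$

Now take any indices $i\ge k_{j+1}$ with $w_\delta^{(i)}\in\mathcal M$. Lemma 3.1 i) gives $P_E\rho_i\to\zeta$. With the last display, this forces $\rho_i\to\zeta$, and hence $\mathcal L(w_\delta^{(i)})\to\ell_0$. So all checkpoints on $\mathcal M$ have $\mathcal L\ge\ell_0-o(1)$.

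By (4.1), the checkpoint corresponding to $\tau_\theta$ eventually beats all of them, almost surely on the event $2\langle e(\tau_\theta),\xi'\rangle>\sqrt\mu J_\theta^2$. This event has probability $\mathbb EQ(\sqrt\mu J_\theta/2)$, and Fatou's lemma concludes. ∎

**Remark.** For $\mu=\infty$ the event $F_\theta$ is empty, and the proof gives $\mathsf P=0$. So in every dimension, the checkpoint with the least prediction error $\|Xw-y^\dagger\|$ is model consistent with probability tending to one as $\delta\to0$.

To remove the flow from the bound, define
$$\omega=r\,\mathbb E\|\zeta\|_K .$$
Up to absolute constants, $\omega^2$ is Milman's critical, or Dvoretzky, dimension of $K$ [22].

**Corollary 4.2.** *Under (A1) and (A2),*
$$\mathsf P\le(2N)^C\exp\Big(-\frac{\mu\,\omega^2}{16+4\mu}\Big).$$

*Proof.* The variable $Y=r\|\zeta\|_K$ is a $1$-Lipschitz function of $\xi$, and $J_\theta\ge Y$ by Lemma 3.3 i). For $t>0$ we have $-\mu Y^2/8\le-tY+2t^2/\mu$, so
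$$\Pi\le\mathbb Ee^{-\mu Y^2/8}\le\exp\big(-t\omega+t^2/2+2t^2/\mu\big).$$
The best $t$ gives $\Pi\le\exp(-\mu\omega^2/(8+2\mu))$. Apply Theorem 4.1 with $\epsilon=1/2$. ∎

### 4.2 Examples

**Sparsity, group sparsity and low rank.** Let $R$ be the $\ell_1$-norm, the $\ell_{1,2}$-norm or the nuclear norm, with dual norm $R^\circ$. Then
$$\partial R(w^\dagger)=z_T+\{z\in T^\perp:R^\circ(z)\le1\}$$
for some $z_T\in T$. Put $W=\mathbb ER^\circ(P_{T^\perp}G)$, whose size is standard.

| $R$ | Ground truth | $W^2$ |
|---|---|---|
| $\ell_1$-norm | $s$ nonzero entries | $\sim2\log(p-s)$ |
| $\ell_{1,2}$-norm | $g$ zero groups of size $b$ | $\asymp b+\log g$ |
| nuclear norm | $d\times d$, rank $s$ | $\sim4(d-s)$ |

Let $\eta=1-R^\circ(P_{T^\perp}X^\top v^\dagger)$ be the margin in (A2).

**Proposition 4.3.**

*i) If $X=\mathrm{Id}$, then (A2) holds with $v^\dagger=\alpha w^\dagger+z_T$, and $\omega=W$.*

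*ii) Let $X$ have independent Gaussian entries of mean $0$ and variance $1/n$, with $\max\{2\dim T,W^2\}\le n\le p$. Outside an event of probability $2e^{-cn}$, we have $\omega\ge\eta W/24$ whenever (A2) holds.*

*Proof.* i) The noiseless iterates keep the support, the group support or the singular vectors of $w^\dagger$. They therefore converge to the only point of $\mathcal D\cap T$, which is $\alpha w^\dagger+z_T$. So $K$ is the unit ball of $R^\circ$ in $T^\perp$, and $r=1$.

ii) For $u\in E$, the triangle inequality gives
$$\tfrac12R^\circ(X^\top u)\le\|u\|_K\le\eta^{-1}R^\circ(X^\top u).$$
With $\kappa=\max\{\|Xa\|:a\in T^\perp,\ R(a)\le1\}$, we obtain $r\ge\eta/\kappa$ and
$$\omega\ge\frac{\eta}{2\kappa}\,\mathbb E_\xi R^\circ(X^\top\zeta).$$
The Chevet–Gordon inequality [15] gives $\mathbb E\kappa\le1+W/\sqrt n\le2$. So $\kappa\le3$ outside an event of probability $e^{-n/2}$.

Condition on $XP_T$, which determines $E$. Then $\mathbb E_\xi R^\circ(X^\top\zeta)$ is an $n^{-1/2}$-Lipschitz function of the independent Gaussian matrix $\sqrt nXP_{T^\perp}$. Its mean is $W\,\mathbb E\|\zeta\|/\sqrt n\ge W/2$. It therefore exceeds $W/4$ outside an event of probability $e^{-nW^2/32}$. ∎

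For fixed $q$, $\mu$ and $\eta$, the failure probability thus decays polynomially in $p-s$ for supports, and exponentially in $d-s$ for ranks. The validation data may even be a vanishing fraction of the whole, provided $\mu W^2\to\infty$.

**Total variation.** TV has as many possible false jumps as the $\ell_1$-norm has false entries, but the conclusion is different.

**Proposition 4.4.** *Let $X=\mathrm{Id}$, $\gamma<\alpha$, $p=2L\ge4$, and $R(w)=\|Dw\|_1$ with $(Dw)_j=w_{j+1}-w_j$. Let $w^\dagger$ equal $-1$ on the first half of the indices and $1$ on the second. Then (A1) and (A2) hold, and $\mathsf P\ge c(q,\mu)>0$ for a constant independent of $p$.*

*Proof.* Put $i_j=|j-L|$ and $b_j^\dagger=1-i_j/L$. We have
$$\partial R(w^\dagger)=\{D^\top b:b_L=1,\ \|b\|_\infty\le1\},\qquad D^\top b^\dagger=w^\dagger/L .$$
Hence the noiseless iterates are multiples of $w^\dagger$ and converge to $v^\dagger=\alpha w^\dagger+D^\top b^\dagger$. This point satisfies (A2), and
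$$K=\{D^\top b:\ b_L=0,\ \ i_j/L-2\le b_j\le i_j/L\}.$$

Write $\zeta=D^\top\beta$. Each $\beta_j$ is centered Gaussian with variance $i_j(1-i_j/L)$. So the expectation of
$$\Sigma=\sum_j\big(|\beta_j|-i_j/(2q)\big)_+^2$$
is bounded in terms of $q$ alone. Also $\mathbb P(\beta_{L+1}\ge1)\ge Q(\sqrt2)$. By Markov's inequality, there is $A=A(q)$ such that the event $\{\beta_{L+1}\ge1,\ \Sigma\le A\}$ has probability at least $Q(\sqrt2)/2$.

On this event $\tau_*\le1/L$, so $\tau_\theta\le q/L$. Clipping each $\beta_j$ at $\pm i_j/(2q)$ and applying $D^\top$ produces a point of $LK/(2q)$. Since $\|D\|\le2$, Lemma 3.3 ii) gives $J_\theta\le\|e(q/L)\|\le4\sqrt A$. By Theorem 4.1 ii),
$$\mathsf P\ge\tfrac12\,Q(\sqrt2)\,Q(2\sqrt{\mu A}).\qquad∎$$

### 4.3 Comparison with variational regularization

Apply the same validation rule to the solutions of (1.1) with $\lambda\in q^{\mathbb Z}$. For the $\ell_1$-norm, the negative half of the next result is in the spirit of [11].

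**Proposition 4.5.** *Let $X=\mathrm{Id}$, let $R$ be the $\ell_1$-norm or the nuclear norm, and let $w^\dagger\ne0$. Fix $\mu$ and take $q=1+W^{-2}$. As $W\to\infty$, we have $\mathsf P\to0$ for DGD, whereas*
$$\liminf_{\delta\to0}\mathbb P\big(\text{validation fails for (1.1)}\big)\to1 .$$

*Proof.* The first claim follows from Corollary 4.2, since $\omega=W$ and $N=O(W^2)$.

For the second, pass to a sequence $\delta\to0$ that attains the lower limit and along which the grids $q^{\mathbb Z}/\delta$ converge. Put $\ell=\lambda/\delta$. The solution of (1.1) is $w(v)$, where $\nabla\psi(v)/\delta=\xi-\ell v$. Recall that $v^\dagger\perp E$, and note that $\|v^\dagger\|\ge1$. Let $\sigma_1\ge\sigma_2\ge\dots$ be the absolute entries or the singular values of $\zeta$, so that $\sigma_1=\|\zeta\|_K$.

**Limit of the validation error.** We have $\langle\xi-\ell v,v-x\rangle\ge0$ for all $x\in\mathcal D$. If $\ell$ has a finite positive limit, then $v$ is bounded and $\ell v\to P_{\ell\mathcal D}\xi$. So $\mathcal L$ tends to
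$$\Lambda(\ell)=\|P_T(\xi-\xi'/\sqrt\mu)-\ell v^\dagger\|^2+\|a(\ell)-P_E\xi'/\sqrt\mu\|^2,$$
where $a(\ell)=\zeta-P_{\ell K}\zeta$ and $\|a(\ell)\|^2=\sum_i(\sigma_i-\ell)_+^2$.

Consider solutions on $\mathcal M$ with bounded $\mathcal L$. By Lemma 3.1 i), $\ell$ stays bounded and each of its cluster points satisfies $\zeta\in\ell K$, that is, $\ell\ge\sigma_1$. Let $Z_1=\langle\xi-\xi'/\sqrt\mu,v^\dagger\rangle/\|v^\dagger\|$. If $Z_1\le\sigma_1/4$, then $\Lambda$ increases on $[\sigma_1,\infty)$, and these solutions have $\liminf\mathcal L\ge\Lambda(\sigma_1)$.

**A better solution off the model.** The limit grid contains $\ell=(1-t)\sigma_1$ with $0<t\le1-1/q$. With $\nu=\#\{i:\sigma_i>\sigma_1/q\}$, we have $0<\|a(\ell)\|\le t\sigma_1\sqrt\nu$. The variable $Z_2=\langle a(\ell),\xi'\rangle/\|a(\ell)\|$ is standard normal given $\xi$. If $Z_1\le\sigma_1/4$, then
$$\begin{aligned}\Lambda(\ell)-\Lambda(\sigma_1)&=-t(2-t)\sigma_1^2\|v^\dagger\|^2+2t\sigma_1\|v^\dagger\|Z_1+\|a(\ell)\|^2-2\|a(\ell)\|Z_2/\sqrt\mu\\&\le t\sigma_1^2\Big(-\frac12+\frac{\nu}{W^2}+\frac{2|Z_2|\sqrt\nu}{\sqrt\mu\,\sigma_1}\Big).\end{aligned}$$

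In probability, $\sigma_1/W\to1$ and $\nu/W^2\to0$. Indeed, for the $\ell_1$-norm $\nu$ is bounded in probability, by the Poisson limit of Gaussian extremes. For the nuclear norm, $\nu=o(d-s)$ by the quarter-circle law. Hence, with probability tending to one uniformly over the limit grid, $Z_1\le\sigma_1/4$ and the bracket is negative. Fatou's lemma concludes. ∎

**Remark.** To stay on $\mathcal M$, variational regularization must accept a bias, and leaving $\mathcal M$ reduces it. DGD has no first-order bias on $\mathcal M$, and leaving $\mathcal M$ costs it the jump $J_\theta^2$.

## 5 Hold-out validation

We now validate on $m$ new measurements $y'_\delta=X'w^\dagger+\delta\xi'$. The matrix $X'\in\mathbb R^{m\times p}$ has independent Gaussian entries of mean $0$ and variance $1/n$, and $X'$, $\xi'$, $\xi$ are independent. The criterion is $\mathcal L(w)=\delta^{-2}\|X'w-y'_\delta\|^2$. By $m=\infty$ we mean the criterion $\delta^{-2}\|w-w^\dagger\|^2$ used in [1, Section 6.1].

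These criteria depend on $w$ itself and not only on $Xw$, so we need one more assumption.

- **(A3)** For every $v\in\mathcal D$, the matrix $X$ is injective on the normal cone to $\partial R_\alpha(w^\dagger)$ at $X^\top v$.

At $v=v^\dagger$ the cone is $T$, and this is the restricted injectivity of [1].

If $R$ is semialgebraic and $0\notin\partial R_\alpha(w^\dagger)$, then (A3) holds for almost every $X$. To see this, split $\partial R_\alpha(w^\dagger)$ into finitely many smooth manifolds. The map $(X,v)\mapsto X^\top v$ is a submersion for $v\neq0$. By parametric transversality, for almost every $X$ the map $v\mapsto X^\top v$ is transversal to each piece. So $\ker X$ meets the corresponding normal spaces only at $0$, and these spaces contain the normal cones.

Let $0<\sigma\le\min\{1,\|X\|\}$ satisfy $\|Xx\|\ge\sigma\|x\|$ on $T$, and put $\chi=\sigma/\|X\|$. A typical exit occurs at iteration $k_*=r/(\gamma\delta\omega)$. We allow the run to overshoot it by any factor $B\ge1$.

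**Theorem 5.1 (Hold-out validation).** *Assume (A1)–(A3), let $1\le m\le\infty$, and use the checkpoints $k_j\le Bk_*$. Then*
$$\limsup_{\delta\to0}\mathbb P(\text{validation fails})\le CN\log(4B)\,\exp\big(-c\,\min\{1,m/n\}\,\chi^2\omega^2\big).$$

*Proof.* **Limit of the iterates.** Let $\gamma\delta k\to\tau\in(0,\infty)$, a continuity point of $\Gamma$, and put $x_\delta=(w_\delta^{(k)}-w^\dagger)/\delta$. Monotonicity gives
$$\langle x_\delta,X^\top v_\delta^{(k)}-z\rangle\ge0\qquad\text{for all }z\in\partial R_\alpha(w^\dagger).$$
By Lemma 3.2, $Xx_\delta$ converges, and the cluster points of $x_\delta$ and of $x_\delta/\|x_\delta\|$ lie in the normal cone at $X^\top(v^\dagger+u(\tau))$. By (A3), $x_\delta$ is therefore bounded and converges.

The cone contains the subspace $T$, so the limit has the form $\Delta+g(\tau)$. Here $\Delta\in T$ solves $X\Delta=\xi-\zeta$, and $g(\tau)$ is the unique point of the cone with $Xg(\tau)=e(\tau)$. Thus $g(\tau)$ depends only on $\zeta$ and vanishes before $\tau_*$. The vector $\Delta$ is Gaussian, independent of $\zeta$, with covariance at most $\sigma^{-2}\mathrm{Id}$.

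**Reduction to finitely many comparisons.** Almost surely, for every $k$, the equality $X'w_0^{(k)}=X'w^\dagger$ implies $w_0^{(k)}=w^\dagger$. So the three-case argument of Theorem 4.1 i) applies. It suffices to bound, uniformly in $\theta$, the probability that $\Delta+g(\tau)$ does at least as well as $\Delta$ for some grid point $\tau\in[\tau_*,Br/\omega]$.

Since $\omega^2\le n$, outside an event of probability $3e^{-\omega^2/8}$ we have
$$\omega/2\le r\|\zeta\|_K\le2\omega,\qquad\|\Delta\|\le\|\xi\|/\sigma\le2\sqrt n/\sigma .$$
There are then at most $N\log_2(4B)$ such grid points. At each of them, Lemma 3.3 i) shows that $g=g(\tau)$ satisfies $\sigma\|g\|\ge\chi\omega/2$.

**One comparison.** Write $\Delta=b\,g/\|g\|+\Delta'$ with $\Delta'\perp g$. Given $\zeta$, the event $b<-\|g\|/4$ has probability at most $e^{-\sigma^2\|g\|^2/32}$. Outside it,
$$\|\Delta+g\|^2-\|\Delta\|^2=\|g\|(\|g\|+2b)>0,$$
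which settles the case $m=\infty$.

For finite $m$, put $U=X'g/\|g\|$ and $Y=X'\Delta'-\xi'$. Given $\xi$, these are independent Gaussian vectors, whose entries have variances $1/n$ and at most $5/\sigma^2$, respectively. The difference of the limiting validation errors is
$$\|g\|\big((\|g\|+2b)\|U\|^2+2\langle U,Y\rangle\big).$$
It is nonpositive with probability at most
$$\mathbb E\exp\big(-\sigma^2\|g\|^2\|U\|^2/160\big)\le\Big(1+\frac{\chi^2\omega^2}{320\,n}\Big)^{-m/2}\le e^{-c\chi^2\omega^2m/n}.$$
A union bound completes the proof. ∎

**Remark.** In the Gaussian setting of Proposition 4.3 ii), $\chi^2\ge c\,n/p$ with high probability. For $d\times d$ matrices of rank at most $d/2$, the exponent is then at least $c\,\eta^2\min\{m,n\}/d$. For a fixed margin, $m\gg d$ held-out measurements therefore suffice to select the rank when $n\gg d$. We do not claim that the factor $\chi^2$ is sharp.

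## 6 Conclusions

For dual gradient descent at small noise, tuning for accuracy and recovering the model are compatible. Validation succeeds exactly when the first checkpoint beyond the model overfits by an amount that the validation data can detect. The Dvoretzky dimension of the certificate set bounds this amount from below. This gives consistency for supports, group supports and ranks, while TV remains inconsistent at every resolution.

The analysis takes $\delta\to0$ first and uses geometric checkpoints. Bounds at a fixed noise level, validation of every iterate, and the accelerated method remain open.
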